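# Black-Box Assisted Regression When the Black Box Has Seen the Data: The Minimax Price of Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained predictor may have been trained on part of the labeled sample that is later used to assess it. Existing guarantees for black-box assisted regression exclude this possibility. We determine its minimax cost. The learner has $n$ examples and a trusted predictor whose residual is $\beta$-Hölder in dimension $d$. It is offered $M$ further black boxes, which are arbitrary functions of a hidden subsample of expected size $m$. For $M\ge2$, matching the best predictor costs, up to constants, the usual selection term plus

$$\min\Big\{\frac mn\,n^{-\frac{\beta}{\beta+d}},\ \Big(\frac m{n^2}\Big)^{\frac{2\beta}{2\beta+d}}\Big\}.$$

One estimator attains this rate with leading constant one, without knowing $m$ or which examples leaked. Holdout selection pays $m/n$. For $M=1$ we also find the exact rate, and it changes when the permitted leading constant crosses $4$. When the whole sample may have leaked, safe use of a black box is equivalent to constructing an honest confidence set. The lower bounds turn exact subsampling Markov chains into contaminated predictors that no test can tell from accurate ones.

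## 1 Introduction

Zhou (2026) studies regression with a fixed black box $f_0$ whose residual is smooth. In that work, held-out data decide between the black box and a learned correction, at a selection cost of order $1/n$. The argument needs the candidates to be independent of the held-out examples. For foundation models this is often doubtful. Public datasets enter pretraining corpora, and the user cannot see which examples did. A model that has memorized a few validation labels can then beat a better model on the validation set.

We ask how much accuracy must be lost when this independence fails. Each example leaks with an unknown probability, and $m$ examples leak on average. The black boxes may depend on the leaked examples in any way, and they need not be smooth. The *price of contamination* is the smallest additive error with which a learner can match the best available predictor.

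We obtain four results. First, we determine the price for two or more contaminated black boxes, for all $n,m,\beta,d$ and with no logarithmic gap. A polynomial number of examples can leak at no cost in rate. Under heavy leakage, the price is the nonparametric rate at the larger sample size $n^2/m$. Second, we give an estimator that attains this price with leading constant one and adapts to $m$. Third, we determine the price for a single contaminated black box, which has up to four regimes in $m$ and a sharp threshold at leading constant $4$. Finally, we show that under full contamination the problem is equivalent to honest uncertainty quantification. In particular, one can then use the black box and adapt to smoothness in $[\beta,\beta']$ if and only if $\beta'\le2\beta$.

## 2 Related Work

**Learning with black-box predictors.** The closest work is Zhou (2026), whose residual model we adopt. Li and Zhang (2026) and Kwon and Ham (2026) study other ways of correcting a pretrained model. Angelopoulos et al. (2023) use one for inference. These works treat the predictor as fixed. Overlap between training corpora and benchmarks is documented by Brown et al. (2020) and Radford et al. (2021), and Oren et al. (2024) test for it. Our estimators do not need to detect it.

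**Aggregation and data reuse.** Matching the best of $M$ fixed predictors costs order $(\log M)/n$ (Tsybakov, 2003; Lecué and Rigollet, 2014). Candidates fitted on the same data can be aggregated when they are known affine functions of the labels (Leung and Barron, 2006; Bellec, 2018). Here the map from data to candidates is unknown and arbitrary. Compression and information bounds (Littlestone and Warmuth, 1986; Dwork et al., 2015; Russo and Zou, 2016) cover such maps, but they charge at least order $1/n$ per leaked example.

**Robust estimation.** One could treat leaked examples as outliers. In Huber's model, laws at total variation distance $m/n$ cannot be distinguished (Chen et al., 2016). For Hölder functions this limits accuracy to $(m/n)^{(2\beta+d)/(\beta+d)}$. Our rate is polynomially smaller, because leaked labels are still valid observations.

**Borrowed techniques.** We use $Q$-aggregation (Dai et al., 2012) and Lepski's method (Lepski, 1990), which Jain et al. (2022) apply in a similar form to unknown corruption levels. The quadratic statistic and the rate $n^{-4\beta/(4\beta+d)}$ come from functional estimation, testing and confidence sets (Laurent, 1996; Ingster and Suslina, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006). The auxiliary marks in our lower bounds are those of Firefly Monte Carlo (Maclaurin and Adams, 2014); see also Zhang et al. (2020).

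**Summary.** To our knowledge, these are the first minimax rates for regression with black boxes that depend on the labeled sample.

## 3 Problem Setup

We observe i.i.d. pairs $(X_i,Y_i)_{i=1}^n$ from a law $P$ on $[0,1]^d\times[-1,1]$, with $n\ge2$. The regression function is $f^*(x)=\mathbb E[Y\mid X=x]$. The marginal $P_X$ is known and has a density between constants $c_X>0$ and $C_X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, and set $\mathrm{Err}(f)=\|f-f^*\|^2$.

A fixed *trusted predictor* $f_0$ with $|f_0|\le1/2$ is given. It may be zero. We assume that $r^*=f^*-f_0$ lies in the Hölder ball $\mathcal H(\beta,L)$. This means that its derivatives of order at most $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

**Definition 3.1 (Contaminated Black Boxes).** Let $1\le m\le n$, and let $\pi(x,y)\in[0,1]$ satisfy $n\,\mathbb E\pi(X,Y)\le m$. Given the sample, example $i$ leaks with probability $\pi(X_i,Y_i)$, independently of the others. Let $S$ be the set of leaked indices. Functions $f_1,\dots,f_M:[0,1]^d\to[-1,1]$ are *$m$-contaminated* if

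$$(f_1,\dots,f_M)=\mathcal A\big(S,(X_i,Y_i)_{i\in S},\omega\big)$$

for a measurable map $\mathcal A$ and an independent random seed $\omega$.

Both $\pi$ and $\mathcal A$ may depend on $P$, which models unlimited pretraining data. The learner sees the sample and the functions $f_0,\dots,f_M$. It does not see $S$, $\pi$ or $\mathcal A$.

**Definition 3.2 (Price of Contamination).** For a leading constant $\kappa\ge1$,

$$\mathfrak P_{M,\kappa}(n,m)=\inf_{\hat f}\ \sup_{P,\pi,\mathcal A}\ \mathbb E\Big[\mathrm{Err}(\hat f)-\kappa\min_{0\le j\le M}\mathrm{Err}(f_j)\Big].$$

The infimum is over all estimators, including randomized ones.

Throughout, $p=d/\beta$, $\eta=m/n$ and $Z_i=Y_i-f_0(X_i)$. Constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $(\beta,L,d,c_X,C_X)$ unless indicated.

## 4 Method

### 4.1 The Audited Estimator

Comparing $f_j$ with $f_k$ amounts to estimating $\langle h,r^*\rangle$ for $h=f_j-f_k$. The empirical average of $h(X_i)Z_i$ is unreliable, because $h$ can put large values on leaked examples. We therefore smooth the large values of $h$ and keep the small ones.

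For real $D\ge1$, split $[0,1]^d$ into $\lceil D^{1/d}\rceil^d$ equal cubes. Let $V_D$ be the space of piecewise polynomials of degree at most $\ell$. Let $\Pi_D$ be the $L_2(P_X)$ projection onto $V_D$, with kernel $K_D$. For $t\ge0$, put

$$h^{\rm lo}=h\,\mathbf 1\{|h|\le t\|h\|\},\qquad h^{\rm hi}=h-h^{\rm lo},$$

and define the *audit statistic*

$$\hat\Lambda_{D,t}(h)=\frac1n\sum_{i=1}^n\big(h^{\rm lo}+\Pi_Dh^{\rm hi}\big)(X_i)\,Z_i .$$

Let $a_n=n^{-1/(p+1)}$. For a target accuracy $b\in(0,1]$, write $\hat\Lambda_b=\hat\Lambda_{D_b,t_b}$, where

$$(D_b,t_b)=\begin{cases}(b^{-p},\,0),&b\ge a_n,\\ (a_n^{-p},\,a_n/b),&b<a_n.\end{cases}$$

Below, $C_1$ is the approximation constant of Lemma A.1.

> **Algorithm 1: Audited Estimator**
>
> Set $s=\sqrt{\log(M+1)/n}$. If $s>n^{-1/(p+2)}$, return $f_0+\frac1n\sum_iZ_iK_D(X_i,\cdot)$ with $D=n^{p/(p+2)}$. Otherwise let $\mathcal B=\{1,\frac12,\frac14,\dots\}\cap[s,1]$.
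>
> 1. **Auditing.** Compute $\hat\Lambda_b(h_{jk})$ for all $b\in\mathcal B$ and all $h_{jk}=f_j-f_k$, $0\le j,k\le M$.
> 2. **Calibration.** Let $\mathcal C_b$ be the set of $r\in L_2(P_X)$ such that
> $$|\hat\Lambda_{b'}(h_{jk})-\langle h_{jk},r\rangle|\le(C_1+2)\,b'\,(\|h_{jk}\|+s)$$
> for all $j,k$ and all $b'\in\mathcal B$ with $b'\ge b$. Take the smallest $b\in\mathcal B$ with $\mathcal C_b\neq\emptyset$, and let $\tilde r$ be the minimum-norm element of $\mathcal C_b$. If there is no such $b$, let $\tilde r=0$. Set $\tilde f=f_0+\tilde r$.
> 3. **Aggregation.** Return $\hat f=\sum_k\hat\theta_kf_k$, where $\hat\theta$ minimizes
> $$F(\theta)=\tfrac12\Big\|\sum_k\theta_kf_k-\tilde f\Big\|^2+\tfrac12\sum_k\theta_k\|f_k-\tilde f\|^2$$
> over probability vectors $\theta$.

Steps 2 and 3 are finite-dimensional convex programs. The algorithm does not use $m$.

### 4.2 Why Auditing Rather Than Holdout?

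Let $f_0=f^*=0$, let the labels be random signs, and let $\pi\equiv m/n$. Let $f_1$ equal $Y_i$ at each leaked input and $\sqrt{m/(2n)}$ elsewhere. The total empirical loss of $f_1$ minus that of $f_0$ has mean at most $-m/2$ and variance at most $6m$. Validation on these $n$ examples therefore selects $f_1$ with probability at least $1-24/m$. Its error is then $m/(2n)$, although $f_0$ is exact.

### 4.3 A Refinement for One Black Box

When $M=1$, the labels can also be used to measure how wrong $f_0$ is without consulting $f_1$. The statistic

$$U_D=\frac1{n(n-1)}\sum_{i\ne i'}Z_iZ_{i'}K_D(X_i,X_{i'})$$

is unbiased for $\|\Pi_Dr^*\|^2$ whatever has leaked. Let $H=\|f_1-f_0\|$. If $H=0$, return $f_0$. Otherwise let $u=(f_1-f_0)/H$ and define

$$\hat\lambda=\frac1n\sum_iu^{\rm lo}(X_i)Z_i+\|u^{\rm hi}\|\sqrt{(U_D)_+},\qquad \hat f_{D,t}=f_0+[\hat\lambda]_0^H\,u. \tag{1}$$

Here $[\cdot]_0^H$ denotes clipping to $[0,H]$. This estimator moves toward $f_1$ only as far as the measured error of $f_0$ can justify.

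## 5 Theoretical Analysis

### 5.1 Definitions

Three rates appear in the results:

$$\psi_0=\min\Big\{\frac{\log(M+1)}n,\ n^{-\frac{2\beta}{2\beta+d}}\Big\},$$

$$\psi_{\rm lin}=\min\Big\{\frac mn\,n^{-\frac\beta{\beta+d}},\ \Big(\frac m{n^2}\Big)^{\frac{2\beta}{2\beta+d}}\Big\},\qquad \psi_{\rm quad}=\min\Big\{\frac{m^{d/(2\beta+d)}}n,\ n^{-\frac{4\beta}{4\beta+d}}\Big\}.$$

The first is the cost of selection without contamination.

### 5.2 Minimax Lower Bounds

**Theorem 5.1 (Minimax Lower Bound).** For every $P_X$ and $f_0$ as in Section 3, and every $1\le m\le n$:

1. If $M\ge2$, then $\mathfrak P_{M,\kappa}\ge c\,(\psi_0+\psi_{\rm lin})$ for all $\kappa\ge1$.
2. If $1\le\kappa<4$, then $\mathfrak P_{1,\kappa}\ge c_\kappa\,(1/n+\psi_{\rm lin})$.
3. For all $\kappa\ge1$, $\mathfrak P_{1,\kappa}\ge c_\kappa\,(1/n+\min\{\psi_{\rm lin},\psi_{\rm quad}\})$.

*The proof is in Appendix B.1.*

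The hard instances have binary labels, and their leak probabilities depend only on the input. In part 1, one of the candidates equals $f^*$ exactly.

### 5.3 Upper Bounds and Adaptivity

**Theorem 5.2 (Adaptive Upper Bound).** For every $M\ge1$, every $1\le m\le n$ and all $m$-contaminated black boxes, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Err}(\hat f)\le\mathbb E\min_{0\le j\le M}\mathrm{Err}(f_j)+C\,(\psi_0+\psi_{\rm lin}).$$

*The proof is in Appendix B.2.*

**Theorem 5.3 (One Black Box).** Let $M=1$. For a choice of $(D,t)$ depending on $(n,m)$, the estimator (1) satisfies

$$\|\hat f_{D,t}-f^*\|\le\min\{\|f_1-f^*\|,\ 2\|f_0-f^*\|\}+\mathcal E,\qquad \mathbb E\,\mathcal E^2\le C\psi_{\rm quad}.$$

*The proof is in Appendix B.3.*

For $\kappa>4$ we have $(2x+y)^2\le\kappa x^2+\frac\kappa{\kappa-4}y^2$. The three theorems therefore give the following.

**Corollary 5.4 (The Price of Contamination).**

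$$\mathfrak P_{M,\kappa}(n,m)\asymp\begin{cases}\psi_0+\psi_{\rm lin},&M\ge2,\ \kappa\ge1,\\ 1/n+\psi_{\rm lin},&M=1,\ 1\le\kappa<4,\\ 1/n+\min\{\psi_{\rm lin},\psi_{\rm quad}\},&M=1,\ \kappa>4.\end{cases}$$

In the last two cases the constants also depend on $\kappa$.

**Implication.** For fixed $M$, the price remains of order $1/n$ if and only if

$$m\lesssim\max\big\{n^{\beta/(\beta+d)},\ n^{1-d/(2\beta)}\big\}.$$

It is of smaller order than the from-scratch rate $n^{-2\beta/(2\beta+d)}$ whenever $m=o(n)$. If a constant fraction leaks and $M\ge2$, no estimator beats that rate, even with the promise that one black box is exact.

For $M=1$, $\kappa>4$ and $d>2\beta$, there are four successive regimes.

| Leaked examples $m$, up to | Price |
|---|---|
| $n^{\beta/(\beta+d)}$ | $1/n$ |
| $n^{(2\beta+d)/(2\beta+2d)}$ | $(m/n)\,n^{-\beta/(\beta+d)}$ |
| $n^{(2\beta+d)/(4\beta+d)}$ | $m^{d/(2\beta+d)}/n$ |
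| $n$ | $n^{-4\beta/(4\beta+d)}$ |

### 5.4 Full Contamination and Honest Confidence Sets

The last rate in the table is the familiar limit on the squared radius of adaptive confidence balls. The next theorem explains the coincidence, and it holds in any statistical model.

Let the data lie in a standard Borel space and have a law $P$ from an arbitrary family. Let $f^*=f^*(P)$ lie in a Borel subset $\mathcal F$ of a separable Hilbert space. A *fully contaminated* black box is any $\mathcal F$-valued measurable function of the data, possibly depending on $P$. Let $\varrho=\varrho(P)$ be any target accuracy, such as the one achievable without a black box.

**Theorem 5.5 (Safety Is Equivalent to Honesty).**

1. Suppose a random set $\hat C$ satisfies $\mathbb P(f^*\in\hat C,\ \operatorname{diam}\hat C\le\varrho)\ge1-\alpha$ for all $P$. Let $\hat f$ be the projection of $f_1$ onto the closed convex hull of $\hat C$. Then, with probability at least $1-\alpha$, for every $f_1$,
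$$\|\hat f-f^*\|\le\min\{\|f_1-f^*\|,\ \varrho\}.$$
2. Conversely, let $\kappa$ and $e$ be constants. Suppose a possibly randomized Borel rule satisfies
$$\|\hat f-f^*\|\le\min\{\kappa\|f_1-f^*\|+e,\ \varrho\}$$
with probability at least $1-\alpha$, for all $P$ and all fully contaminated $f_1$. Then some random set satisfies $\mathbb P(f^*\in\hat C,\ \operatorname{diam}\hat C\le2\varrho+2e)\ge1-4\alpha$ for all $P$.

*The proof is in Appendix B.4.*

We now return to Section 3 with $M=1$, and write $\varepsilon_\gamma^2=n^{-2\gamma/(2\gamma+d)}$.

**Corollary 5.6 (Contamination Limits Adaptation).** Fix $\beta'>\beta$ and a sequence $m=m(n)$. The following are equivalent.

1. There are estimators and a constant $C'$ such that
$$\mathbb E\,\mathrm{Err}(\hat f)\le C'\big(\min\{\mathbb E\,\mathrm{Err}(f_1),\ \varepsilon_\gamma^2\}+\varepsilon_{\beta'}^2\big)$$
for all $n$, all $\gamma\in[\beta,\beta']$, all $r^*\in\mathcal H(\beta,L)\cap\mathcal H(\gamma,L)$ and all $m$-contaminated $f_1$.
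2. $\min\{\psi_{\rm lin},\psi_{\rm quad}\}=O(\varepsilon_{\beta'}^2)$.

For $m=n$, these statements hold if and only if $\beta'\le2\beta$.

*The proof is in Appendix B.5.*

### 5.5 Proof Intuition: Small Biases Need Few Examples

Suppose the mean label in a region is shifted by a small amount $a$. The same data can be generated in another way. Mark a fraction $\tau\gtrsim a$ of the examples, shift their mean by $a/\tau$, and leave the others alone. Given the marks, the likelihood involves only the marked examples.

A black box that knows the truth and sees a fraction of order $\tau$ of the examples can generate these marks. It can then perform one exact Metropolis step for the posterior given the *entire* sample. By reversibility, the learner cannot tell the starting point of this step from its endpoint. The step moves with constant probability as long as the marked examples do not reveal the sign of the shift. Optimizing the size and number of regions gives $\psi_{\rm lin}$.

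## 6 Discussion

**Scope of the guarantees.** We assume bounded labels, known $(\beta,L)$ and a known input distribution. The last assumption idealizes access to many fresh unlabeled inputs. The black boxes in the lower bounds are adversarial, and a particular training algorithm may be less harmful.

**Uniform leakage.** The lower bounds allow some inputs to leak more often than others. Whenever the contamination rate in question is at most $(m/n)^2$, it is already forced by $\pi\equiv m/n$ (Remark B.1). For $\psi_{\rm lin}$ this is the range $m\ge n^{d/(\beta+d)}$.

**Limitations.** We have not determined the price under uniform leakage for smaller $m$, or in the boundary case $M=1$, $\kappa=4$. Unlike Algorithm 1, the estimator of Theorem 5.3 needs an upper bound on $m$.

## 7 Conclusion

Black boxes can be used safely even when they have seen part of the labeled sample. We found the minimax cost of doing so, which is polynomially below the cost of holdout selection, and gave estimators that attain it. When every example may have leaked, the task becomes that of building an honest confidence set.

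## Appendix A: Notation and Basic Preliminaries

The upper bounds use only $|f_0|\le1$, which gives $|Z_i|\le2$ and $|h_{jk}|\le2$. In proving them we may assume that either $m\le n/2$ or $\pi\equiv1$. Indeed, if $m>n/2$ we declare every example leaked. The original mechanism can be simulated from the full sample, and $\eta$ changes by a factor of at most $2$.

**Lemma A.1 (Local polynomials).** For all $D\ge1$, all bounded $v$ and all $r\in\mathcal H(\beta,L)$,

$$\sup_xK_D(x,x)\le CD,\qquad\|\Pi_Dv\|_\infty\le C\|v\|_\infty,\qquad\|r-\Pi_Dr\|_\infty\le C_1D^{-1/p}.$$

Consequently, for every $h$ and $t$,

$$|\langle h^{\rm hi},r^*-\Pi_Dr^*\rangle|\le C_1\|h\|\,\frac{D^{-1/p}}{1\vee t}. \tag{2}$$

*Proof.* Equivalence of norms on polynomials and the lower density bound give $\sup_Qg^2\le CD\int_Qg^2\,dP_X$ for each cube $Q$ and each $g\in V_D$. This is the first bound. The projection acts separately on each cube, and $P_X(Q)\le C_X/D$, so the second bound follows. The third follows from the second and Taylor's theorem. For (2), note that $\int|h^{\rm hi}|\,dP_X$ is at most $\|h\|$ and at most $\|h\|/t$. ∎

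Let $B_i=\mathbf 1\{i\in S\}$. For a function $v$, define the leaked and clean fluctuations

$$\nu_{\rm lk}(v)=\frac1n\sum_iB_iv(X_i)Z_i-\int\pi vz\,dP,$$

$$\nu_{\rm cl}(v)=\frac1n\sum_i(1-B_i)v(X_i)Z_i-\int(1-\pi)vz\,dP,$$

where $z=y-f_0(x)$. Their sum is $\frac1n\sum_iv(X_i)Z_i-\langle v,r^*\rangle$. Let $\mathcal L$ be the $\sigma$-field generated by $S$, the leaked examples and $\omega$.

**Lemma A.2 (Leaked and clean fluctuations).**

(a) For every $v$, $|\nu_{\rm lk}(v)|\le G\|v\|_\infty$, where $G=2(|S|+m)/n$ satisfies $\mathbb EG^2\le C\eta^2$.

(b) The variable $G_D=\sup\{|\nu_{\rm lk}(v)|:v\in V_D,\ \|v\|\le1\}$ satisfies $\mathbb EG_D^2\le CD\eta/n$.

(c) There is a variable $G'$ with $\mathbb EG'^2\le C/n$ and the following property. For every $\mathcal L$-measurable $v$ with $\|v\|\le2$, we have $|\nu_{\rm cl}(v)|\le|\nu'(v)|+G'$, where $\mathbb E\nu'(v)^2\le C/n$. If also $\|v\|_\infty\le C/s$, then

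$$\mathbb P(|\nu'(v)|>x)\le2e^{-cnsx}\qquad\text{for }x\ge s.$$

*Proof.* Part (a) follows from $|Z_i|\le2$ and $\mathbb E|S|^2\le m^2+m\le2m^2$.

For (b), let $(e_l)$ be an orthonormal basis of $V_D$. Then

$$\mathbb EG_D^2=\sum_l\mathbb E\,\nu_{\rm lk}(e_l)^2\le\frac1n\mathbb E[B_1Z_1^2K_D(X_1,X_1)]\le\frac{CD\eta}n.$$

Part (c) is trivial if $\pi\equiv1$. Otherwise $q=1-\mathbb E\pi\ge1/2$. Given $\mathcal L$, the $N=n-|S|$ unleaked examples are i.i.d. from $dP'=(1-\pi)\,dP/q$, and $\int v^2z^2\,dP'\le32$. Write

$$\nu_{\rm cl}(v)=\underbrace{\frac1n\sum_{i\notin S}\Big(v(X_i)Z_i-\int vz\,dP'\Big)}_{\nu'(v)}+\Big(\frac Nn-q\Big)\int vz\,dP'.$$

Take $G'=\sqrt{32}\,|N/n-q|$. The bounds on $\nu'(v)$ are the variance formula and Bernstein's inequality, applied conditionally on $\mathcal L$. ∎

The next lemma is the standard deterministic argument for $Q$-aggregation.

**Lemma A.3 (Aggregation).** Step 3 of Algorithm 1 satisfies, for every $j$,

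$$\mathrm{Err}(\hat f)-\mathrm{Err}(f_j)\le\max_k\Big\{2\langle h_{kj},\tilde r-r^*\rangle-\tfrac12\|h_{kj}\|^2\Big\}.$$

*Proof.* The function $F$ is $\frac12\|\sum_k\theta_kf_k\|^2$ plus an affine function of $\theta$. First-order optimality, in the direction of the $j$-th vertex, gives

$$\|f_j-\tilde f\|^2\ge F(\hat\theta)+\tfrac12\|f_j-\hat f\|^2.$$

For any $g$ we have $\sum_k\hat\theta_k\|f_k-g\|^2=\|\hat f-g\|^2+\sum_k\hat\theta_k\|f_k-\hat f\|^2$. Using this with $g=\tilde f$ and $g=f_j$ gives

$$\|\hat f-\tilde f\|^2-\|f_j-\tilde f\|^2\le-\tfrac12\sum_k\hat\theta_k\|h_{kj}\|^2.$$

Replacing $\tilde f$ by $f^*$ on the left adds $2\langle\hat f-f_j,\tilde f-f^*\rangle=2\sum_k\hat\theta_k\langle h_{kj},\tilde r-r^*\rangle$. ∎

## Appendix B: Detailed Theoretical Analysis

### B.1 Proof of Theorem 5.1 (Minimax Lower Bound)

Fix an estimator, and let $R$ be its supremum in Definition 3.2. Taking $f^*=f_0$ shows that $R\ge0$.

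#### Step 1: A family of bumps

Let $D=J^d\ge n^{p/(p+2)}$ with $J$ an integer, and split $[0,1]^d$ into $D$ equal cubes $Q$. Fix a nonzero smooth bump with values in $[0,1]$, supported in the interior of the unit cube. Let $\phi_Q$ be its rescaling to $Q$, so that $\|\phi_Q\|^2\asymp1/D$. For $\sigma\in\{-1,0,1\}^D$, put

$$g_\sigma=f_0+a\sum_Q\sigma_Q\phi_Q,\qquad a=c_2D^{-1/p}.$$

Fix $\epsilon\in(0,1/8]$, to be chosen later. Take $c_2$ small enough that every $g_\sigma-f_0$ lies in $\mathcal H(\beta,L)$ and

$$\max\{2c_2,\ 4C_Xc_2^2/\epsilon\}\le1/4. \tag{3}$$

Since $na^2/D\le c_2^2$, it follows that

$$\tau:=\max\Big\{2a,\ \frac{4C_Xna^2}{\epsilon D}\Big\}\le\frac14 .$$

Let $P_\sigma$ be the law with labels in $\{\pm1\}$ and regression function $g_\sigma$. On the cube $Q$,

$$\frac{dP_\sigma}{dP_0}=1+\sigma_Q\zeta,\qquad\zeta(x,y)=\frac{a\,\phi_Q(x)\,y}{1+f_0(x)y}.$$

We have $|\zeta|\le2a\le\tau$ and $\mathbb E_0[\zeta\mid X]=0$. Moreover,

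$$\mu_Q:=\mathbb E_0[\zeta^2\mathbf 1\{X\in Q\}]\le4C_Xa^2/D\le\epsilon\tau/n. \tag{4}$$

#### Step 2: The cost without contamination

Take $D\asymp n^{p/(p+2)}$, and fix $N=\min\{\lfloor\log_2(M+1)\rfloor,D\}$ cubes. Let the candidates be all $g_\sigma$ with $\sigma_Q\in\{0,1\}$ on these cubes and $\sigma_Q=0$ elsewhere, padded with copies of $f_0$. Let the truth be one of them.

By (4), samples from neighboring hypotheses have Kullback–Leibler divergence at most $n\mu_Q\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R\gtrsim Na^2/D\asymp\psi_0$.

In particular $R\gtrsim1/n$. From now on we may assume that the contamination rate to be proved exceeds a large constant times $1/n$.

#### Step 3: Moving the likelihood onto a subsample

Write $\zeta_i=\zeta(X_i,Y_i)$. Under $P_\sigma$, mark an example with $X_i\in Q$ with probability

$$\frac{\tau+\sigma_Q\zeta_i}{1+\sigma_Q\zeta_i}\in[0,4\tau].$$

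If $\pi=4\tau$ on $Q$, a mechanism that knows $\sigma$ can generate the marks in $Q$ by thinning the leaked examples.

Let $\bar{\mathbb P}$ be the law of the marked sample when $\sigma=0$. Under this law, the marks are Bernoulli$(\tau)$ variables independent of the sample. Relative to $\bar{\mathbb P}$, an unmarked example has density

$$(1+\sigma_Q\zeta_i)\cdot\frac{1-\tau}{1+\sigma_Q\zeta_i}\cdot\frac1{1-\tau}=1,$$

and a marked example has density $1+\sigma_Q\zeta_i/\tau$. The marked sample therefore has density $\prod_QT_Q(\sigma_Q)$, where

$$T_Q(\pm1)=\prod_{i\text{ marked},\ X_i\in Q}(1\pm\zeta_i/\tau),\qquad T_Q(0)=1.$$

These factors depend only on marked examples. Given the inputs, they have mean one and are independent across cubes under $\bar{\mathbb P}$. By (4),

$$\bar{\mathbb E}\,(T_Q(\pm1)-1)^2=(1+\mu_Q/\tau)^n-1\le2\epsilon. \tag{5}$$

#### Step 4: Choice of parameters

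Define

$$w_1=\min\Big\{\frac14,\ \frac\eta{16C_X\tau}\Big\},\qquad w_2=\min\Big\{w_1,\ \frac{\sqrt D}{16C_Xna^2}\Big\}.$$

Then $w_ia^2\gtrsim\min\{\Phi(D),\Psi_i(D)\}$, with a constant depending on $\epsilon$, where

$$\Phi(D)=\min\{D^{-2/p},\eta D^{-1/p}\},\qquad\Psi_1(D)=\frac{\eta D}n,\qquad\Psi_2(D)=\min\Big\{\frac{\eta D}n,\frac{\sqrt D}n\Big\}.$$

The function $\Phi$ decreases and each $\Psi_i$ increases. At $D=n^{p/(p+2)}$ we have $\Psi_i\le\eta D^{-2/p}\le\Phi$. Hence $\Phi$ and $\Psi_i$ cross at some $D_i^*\ge n^{p/(p+2)}$. Their common value there is the smallest of the relevant pairwise crossing values:

| | $D^{-2/p}$ | $\eta D^{-1/p}$ |
|---|---|---|
| $\eta D/n$ | $(\eta/n)^{2/(p+2)}$ | $\eta\,n^{-1/(p+1)}$ |
| $\sqrt D/n$ | $n^{-4/(p+4)}$ | $m^{p/(p+2)}/n$ |

Rounding $D_i^*$ up to a $d$-th power loses only a constant. For the respective choices of $D$ we obtain

$$w_1a^2\gtrsim\psi_{\rm lin},\qquad w_2a^2\gtrsim\min\{\psi_{\rm lin},\psi_{\rm quad}\}.$$

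Also $w_iD\ge nw_ia^2$. By the end of Step 2, we may assume that $w_iD$ exceeds any given constant.

#### Step 5: A reversible black box (parts 1 and 2)

Fix a set $\mathcal I$ of $\lfloor w_1D\rfloor$ cubes. Let $\pi=4\tau$ on these cubes and $\pi=0$ elsewhere, so that $\mathbb E\pi\le4C_Xw_1\tau\le\eta$. Draw independent uniform signs $\sigma_Q$ on $\mathcal I$, and set $\sigma_Q=0$ elsewhere. Draw the sample from $P_\sigma$. Note that

$$\Delta:=\|g_\sigma-f_0\|^2\asymp w_1a^2$$

is not random.

The mechanism forms $\sigma'$ by flipping each $\sigma_Q$, $Q\in\mathcal I$, independently with probability $\min\{1,T_Q(-\sigma_Q)/T_Q(\sigma_Q)\}$. Put $T_Q^{\min}=\min\{T_Q(1),T_Q(-1)\}$. The joint density of $\sigma$, $\sigma'$ and the marked sample is

$$2^{-|\mathcal I|}\prod_{Q\in\mathcal I:\ \sigma'_Q\ne\sigma_Q}T_Q^{\min}\ \prod_{Q\in\mathcal I:\ \sigma'_Q=\sigma_Q}\big(T_Q(\sigma_Q)-T_Q^{\min}\big).$$

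This expression is symmetric in $(\sigma,\sigma')$. By (5), each sign flips with probability

$$\bar{\mathbb E}\,T_Q^{\min}=1-\tfrac12\bar{\mathbb E}\,|T_Q(1)-T_Q(-1)|\ge1-\sqrt{2\epsilon}.$$

Therefore

$$\mathbb E\|g_\sigma-g_{\sigma'}\|^2\ge4(1-\sqrt{2\epsilon})\,\Delta. \tag{6}$$

*Part 1.* Set any black boxes beyond the second equal to $f_0$. Let $\hat f$ be the output when $(f_1,f_2)=(g_\sigma,g_{\sigma'})$. One candidate is exact, so $\mathbb E\|\hat f-g_\sigma\|^2\le R$.

The mechanism that outputs $(g_{\sigma'},g_\sigma)$ is also admissible, and its risk obeys the same bound. By the symmetry above, that risk equals $\mathbb E\|\hat f-g_{\sigma'}\|^2$. Thus $\mathbb E\|g_\sigma-g_{\sigma'}\|^2\le4R$. With $\epsilon=1/8$, (6) gives $R\ge\Delta/2\gtrsim\psi_{\rm lin}$.

*Part 2.* Let $\hat f$ be the output when $f_1=g_\sigma$, so that $\mathbb E\|\hat f-g_\sigma\|^2\le R$. For the mechanism that outputs $f_1=g_{\sigma'}$, comparison with $f_0$ bounds the risk by $\kappa\Delta+R$. By symmetry, that risk equals $\mathbb E\|\hat f-g_{\sigma'}\|^2$. Minkowski's inequality and (6) give

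$$2\sqrt{(1-\sqrt{2\epsilon})\Delta}\le\sqrt{\kappa\Delta}+2\sqrt R.$$

For $\kappa<4$, a small enough $\epsilon$ yields $R\ge c_\kappa\psi_{\rm lin}$.

#### Step 6: A black box that imitates an accurate one (part 3)

Let $w=w_2$ and $\epsilon=1/(32\kappa)$. We define two random instances. In both, $\sigma$ has independent symmetric coordinates, $\pi=4\tau$ on the cubes with $\sigma_Q\ne0$, and $\pi=0$ elsewhere. The black box is $f_1=g_{\sigma'}$, where each $\sigma'_Q$ either keeps the value $\sigma_Q$ or is set to zero.

- *Instance 1.* Here $\mathbb P(\sigma_Q\ne0)=w$ and the truth is $g_\sigma$. A nonzero coordinate is kept with probability $\min\{1,2/T_Q(\sigma_Q)\}$.
- *Instance 0.* Here $\mathbb P(\sigma_Q\ne0)=2w$ and the truth is $f_0$. Marks are Bernoulli$(\tau)$. A nonzero coordinate is kept with probability $\min\{T_Q(\sigma_Q),2\}/2$.

*The instances are hard to distinguish.* Condition on the inputs, which makes the cubes independent. Fix $Q$, and set

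$$A_\pm=\bar{\mathbb E}\big[\min\{T_Q(\pm1),2\}\mid\text{sample}\big],\qquad L_\pm=\prod_{i:X_i\in Q}(1\pm\zeta_i).$$

We compute the joint density of $\sigma'_Q$ and the labels in $Q$, relative to counting measure times the law of these labels under $P_0$. At $\sigma'_Q=\pm1$, it equals $\frac w2A_\pm$ in both instances. At $\sigma'_Q=0$, it equals $1-\frac w2(A_++A_-)\ge\frac12$ in Instance 0. In Instance 1 the labels have marginal density $1-w+\frac w2(L_++L_-)$. The two densities at $\sigma_Q'=0$ therefore differ by

$$w\Big(\frac{L_++L_-}2-1\Big).$$

The bracket is the sum of $\prod_{i\in I}\zeta_i\mathbf 1\{X_i\in Q\}$ over nonempty sets $I$ of even size. These products are orthogonal under $P_0$. The second moment of the bracket is thus

$$\sum_{k\ge1}\binom n{2k}\mu_Q^{2k}\le\cosh(n\mu_Q)-1\le(n\mu_Q)^2.$$

Use $\mathrm{KL}\le\chi^2$ in each cube, sum over cubes, and average over the inputs. The divergence between the two laws of the learner's observations is at most

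$$2w^2\sum_Q(n\mu_Q)^2\le\frac{32C_X^2(nwa^2)^2}D\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

*A good estimator would distinguish them.* Let $\Delta=wa^2\sum_Q\|\phi_Q\|^2\asymp wa^2$. In Instance 1, by (5), a nonzero coordinate is erased with probability

$$\bar{\mathbb E}\,(T_Q(\pm1)-2)_+\le\tfrac14\bar{\mathbb E}\,(T_Q(\pm1)-1)^2\le\epsilon.$$

Hence $\mathbb E\,\mathrm{Err}(f_1)\le\epsilon\Delta$ in Instance 1.

Call $\sigma$ *good* if it has at most $4wD$ nonzero coordinates and $\|g_\sigma-f_0\|^2\ge\Delta/2$. By Chebyshev's inequality, $\sigma$ fails to be good with probability at most $C/(wD)\le1/10$ in either instance. For good $\sigma$ we have $\mathbb E\pi\le16C_Xw\tau\le\eta$, so the mechanism is admissible. Therefore

$$\mathbb E[\mathrm{Err}(\hat f)\mathbf 1_{\rm good}]\le\begin{cases}R&\text{in Instance 0},\\ \kappa\epsilon\Delta+R&\text{in Instance 1}.\end{cases} \tag{7}$$

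Consider the test that declares Instance 1 when $\|\hat f-f_0\|^2\ge\Delta/8$. For good $\sigma$, a wrong decision implies $\mathrm{Err}(\hat f)\ge\Delta/8$. The two error probabilities sum to at least $3/4$. By (7) and Markov's inequality,

$$\frac34\le\frac15+8\kappa\epsilon+\frac{16R}\Delta=\frac9{20}+\frac{16R}\Delta.$$

Thus $R\ge\Delta/60\ge c_\kappa\min\{\psi_{\rm lin},\psi_{\rm quad}\}$. ∎

**Remark B.1 (Uniform leakage).** Suppose the crossing value in Step 4 is at most $\eta^2$. Then the chosen $D$ satisfies $D^{-1/p}\le\eta$ and $D^{-2/p}\le\eta D/n$, so (3) gives $4\tau\le\eta$. Both constructions can then be run with $\pi\equiv\eta$, by ignoring the leaked examples that are not needed.

### B.2 Proof of Theorem 5.2 (Adaptive Upper Bound)

If $s>n^{-1/(p+2)}$, Lemma A.1 bounds the risk of the returned estimator by $C(D^{-2/p}+D/n)\le C\psi_0$. Assume from now on that $s\le n^{-1/(p+2)}$, and put $\rho=\sqrt{\psi_{\rm lin}}$.

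#### Step 1: Error of one audit

Fix $h=h_{jk}$ and $b\in\mathcal B$, and let

$$v_{b,j,k}=\frac{h^{\rm lo}+\Pi_{D_b}h^{\rm hi}}{\|h\|+s}.$$

This function is $\mathcal L$-measurable, with $\|v_{b,j,k}\|\le2$ and $\|v_{b,j,k}\|_\infty\le C/s$. Our tuning gives $D_b^{-1/p}/(1\vee t_b)=b$. By (2) and Lemma A.2,

$$\frac{|\hat\Lambda_b(h)-\langle h,r^*\rangle|}{\|h\|+s}\le C_1b+t_bG+G_{D_b}+|\nu'(v_{b,j,k})|+G'. \tag{8}$$

#### Step 2: The leaked terms

Let $W_1=\max_{b\in\mathcal B,\,b\ge\rho}(t_bG+G_{D_b})$. We claim that $\mathbb EW_1^2\le C\rho^2$. Note that

$$\rho^2=a_n^2\min\{\eta/a_n,\ (\eta/a_n)^{2/(p+2)}\}.$$

If $\eta\ge a_n$, then $\rho\ge a_n$ and $\rho^{p+2}=\eta/n$. Every relevant $t_b$ is zero, and

$$\mathbb EW_1^2\le C\sum_{b\in\mathcal B,\,b\ge\rho}b^{-p}\,\eta/n\le C\rho^2.$$

If $\eta<a_n$, then $\rho^2=\eta a_n$. The distinct values of $D_b$ sum to at most $Ca_n^{-p}=Cna_n$, so $\mathbb E\max_bG_{D_b}^2\le C\rho^2$. For $b\ge\rho$ we have $t_b\le a_n/\rho$, and $(a_n/\rho)^2\,\mathbb EG^2\le C\rho^2$. This proves the claim.

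#### Step 3: The clean terms

Let $W_2=\max_{b,j,k}(|\nu'(v_{b,j,k})|-b)_+$. Since $ns^2=\log(M+1)$, Lemma A.2(c) gives, for $x>0$,

$$\mathbb P(W_2>x)\le2(M+1)^2\sum_{b\in\mathcal B}(M+1)^{-c(x+b)/s}\le C(M+1)^{2-cx/s}.$$

Integrating the tail gives $\mathbb EW_2^2\le Cs^2$.

#### Step 4: Calibration and conclusion

Set $b^*=\max\{\rho,\ s,\ W_1+W_2+G'\}$. By Steps 2 and 3, $\mathbb E(b^*)^2\le C(\rho^2+s^2)$.

If $b^*>1$, then $\mathrm{Err}(\hat f)\le4\le4(b^*)^2$. Otherwise there is $b\in\mathcal B$ with $b^*\le b\le2b^*$. Applying (8) at every $b'\ge b$ shows that $r^*\in\mathcal C_b$. The sets are nested, so $\tilde r\in\mathcal C_b$ as well. Hence, for all $j,k$,

$$|\langle h_{jk},\tilde r-r^*\rangle|\le4(C_1+2)\,b^*(\|h_{jk}\|+s).$$

Lemma A.3 now gives

$$\mathrm{Err}(\hat f)-\min_j\mathrm{Err}(f_j)\le\max_{x\ge0}\big\{8(C_1+2)b^*(x+s)-x^2/2\big\}\le C(b^*)^2.$$

Taking expectations completes the proof. ∎

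### B.3 Proof of Theorem 5.3 (One Black Box)

The case $H=0$ is trivial, so assume $H>0$. Define

$$\lambda=\langle u,r^*\rangle,\qquad\bar\lambda=\langle u^{\rm lo},r^*\rangle+\|u^{\rm hi}\|\,\|r^*\|\ \ge\lambda.$$

#### Step 1: Every value in $[\lambda,\bar\lambda]$ is safe

Let $\mu\in[\lambda,\bar\lambda]$ and $\xi=[\mu]_0^H$. Consider the convex function

$$\Gamma(x)=\|xu-r^*\|^2=(x-\lambda)^2+\|r^*\|^2-\lambda^2.$$

Either $\xi=H$ or $\lambda\le\xi\le H$, so $\Gamma(\xi)\le\Gamma(H)=\mathrm{Err}(f_1)$. Either $\xi=0$ or $0\le\xi\le\bar\lambda$, so $\Gamma(\xi)\le\max\{\|r^*\|^2,\Gamma(\bar\lambda)\}$.

We claim that $\Gamma(\bar\lambda)\le4\|r^*\|^2$. By homogeneity, take $\|r^*\|=1$. The functions $u^{\rm lo}$ and $u^{\rm hi}$ are orthogonal, so their norms $\alpha_1,\alpha_2$ satisfy $\alpha_1^2+\alpha_2^2=1$. Write $\langle u^{\rm lo},r^*\rangle=\alpha_1x_1$ and $\langle u^{\rm hi},r^*\rangle=\alpha_2x_2$, with $x_3^2:=1-x_1^2-x_2^2\ge0$. Then

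$$\begin{aligned}\Gamma(\bar\lambda)&=\alpha_2^2(1-x_2)^2+(\alpha_2x_1-\alpha_1x_2)^2+x_3^2\\&\le2\alpha_2^2(1+x_2^2)+2\alpha_2^2x_1^2+2\alpha_1^2x_2^2+x_3^2\\&\le2+2(x_1^2+x_2^2+x_3^2)=4.\end{aligned}$$

Clipping is 1-Lipschitz. The inequality of the theorem therefore holds with $\mathcal E$ equal to the distance from $\hat\lambda$ to $[\lambda,\bar\lambda]$.

#### Step 2: Distance to the safe interval

Let $\vartheta=\|\Pi_Dr^*\|^2$ and $\lambda'=\langle u^{\rm lo},r^*\rangle+\|u^{\rm hi}\|\sqrt\vartheta$. By (2),

$$\lambda-C_1\frac{D^{-1/p}}{1\vee t}\le\lambda'\le\bar\lambda.$$

Bounding $|\hat\lambda-\lambda'|$ by Lemma A.2 gives

$$\mathcal E\le C_1\frac{D^{-1/p}}{1\vee t}+tG+|\nu'(u^{\rm lo})|+G'+\big|\sqrt{(U_D)_+}-\sqrt\vartheta\big|.$$

We have $\mathbb EK_D(X_1,X_2)^2=\dim V_D\le CD$. The variance formula for U-statistics then gives $\operatorname{Var}U_D\le C(\vartheta/n+D/n^2)$. Consequently,

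$$\mathbb E\big(\sqrt{(U_D)_+}-\sqrt\vartheta\big)^2\le\min\Big\{\sqrt{\operatorname{Var}U_D},\ \frac{\operatorname{Var}U_D}\vartheta\Big\}\le\frac{C\sqrt D}n.$$

Here we use the first term if $\vartheta\le\sqrt D/n$ and the second otherwise. Altogether,

$$\mathbb E\,\mathcal E^2\le C\Big(\frac{D^{-2/p}}{(1\vee t)^2}+t^2\eta^2+\frac{\sqrt D}n\Big).$$

#### Step 3: Tuning

The choice $t=0$, $D=n^{2p/(p+4)}$ gives $Cn^{-4/(p+4)}$. The choice $t^2=D^{-1/p}/\eta$, $D=m^{2p/(p+2)}$ gives $Cm^{p/(p+2)}/n$. The better of the two gives $C\psi_{\rm quad}$. ∎

### B.4 Proof of Theorem 5.5 (Safety Is Equivalent to Honesty)

For part 1, work on the stated event. Projection onto a closed convex set containing $f^*$ does not increase the distance to $f^*$. Taking the closed convex hull does not increase the diameter. Both bounds follow.

For part 2, write $\hat f(g)$ for the output of the rule on the observed data with black box $g$. Define

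$$\hat C=\big\{g\in\mathcal F:\ \mathbb P\big(\|\hat f(g)-g\|\le e\mid\text{data}\big)\ge1/2\big\},$$

where the probability is over the rule's own randomness. Applying the guarantee to $f_1=f^*$ gives $\mathbb P(f^*\notin\hat C)\le2\alpha$.

Let $E$ be the event that some $g\in\hat C$ has $\|g-f^*\|>\varrho+e$. On $E$, let $f_1$ be such a $g$, and elsewhere let $f_1=f^*$. The Jankov–von Neumann selection theorem makes this choice measurable up to a null set. So $f_1$ is a fully contaminated black box.

On $E$, we have $\|\hat f(f_1)-f^*\|>\varrho$ with conditional probability at least $1/2$. Hence $\mathbb P(E)\le2\alpha$. Outside $E$, the diameter of $\hat C$ is at most $2\varrho+2e$. ∎

### B.5 Proof of Corollary 5.6

*Statement 1 implies statement 2.* In Instance 0 of Appendix B.1, the residual is zero and so belongs to $\mathcal H(\beta',L)$. Statement 1 therefore gives (7) with $\kappa=C'\vee1$ and $R=2C'\varepsilon_{\beta'}^2$. Step 6 uses no other property of the estimator. It yields $\min\{\psi_{\rm lin},\psi_{\rm quad}\}=O(\varepsilon_{\beta'}^2+1/n)=O(\varepsilon_{\beta'}^2)$.

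*Statement 2 implies statement 1.* We may assume that $n$ is large. Split the sample into three nearly equal parts.

On the first part, compute the projection estimators of polynomial degree $\lceil\beta'\rceil-1$ for all dyadic $D\le n$, and clip them to $[-1,1]$. For each $\gamma$, one of them has risk $O(\varepsilon_\gamma^2)$. They are independent of the second part, so Theorem 5.2 aggregates them there at cost $O(\log\log n/n)$.

Project the result onto the closed convex set $\{f\in f_0+\mathcal H(\beta,L):|f|\le1\}$, which contains $f^*$. This gives $\hat g$ with $\mathbb E\,\mathrm{Err}(\hat g)=O(\varepsilon_\gamma^2)$ and $f^*-\hat g\in\mathcal H(\beta,2L)$.

Condition on the first two parts and their leak indicators. On the third part, $\hat g$ is then a trusted predictor, and $f_1$ has seen at most $m$ examples on average. The upper bound in Corollary 5.4 with $\kappa=5$ gives

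$$\mathbb E\,\mathrm{Err}(\hat f)\le5\min\{\mathbb E\,\mathrm{Err}(f_1),\ \mathbb E\,\mathrm{Err}(\hat g)\}+C\big(1/n+\min\{\psi_{\rm lin},\psi_{\rm quad}\}\big).$$

Under statement 2, this is statement 1.

Finally, for $m=n$ we have $\min\{\psi_{\rm lin},\psi_{\rm quad}\}=n^{-4\beta/(4\beta+d)}=\varepsilon_{2\beta}^2$. This is $O(\varepsilon_{\beta'}^2)$ if and only if $\beta'\le2\beta$. ∎
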